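# ISOSCELES TRIANGLES, SYMMETRIC ORTHOGONALITY AND THE LIMITS OF A MODIFIED PROXIMAL POINT ALGORITHM FOR DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Zhu, Chang, Liu and Li proved that a modified proximal point algorithm for $k$-demicontractive mappings converges in Hadamard spaces when its relaxation parameter satisfies $\delta\ge k$. Fix any one $k\in[1/3,1)$, take $\delta=k$, and allow convex functions to take the value $+\infty$. We show that their theorem then fails in every uniquely geodesic space that is not CAT(0), even for Lipschitz mappings. The same holds for every $k\in(0,1)$ if the radial contractions of the space are nonexpansive, or if the last mapping in the scheme is quasinonexpansive and is left unrelaxed. The main step is a metric version of the Day–Nordlander theorem: a uniquely geodesic space with symmetric orthogonality is CAT(0) as soon as the Bruhat–Tits inequality holds for its isosceles triangles.

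*Mathematics Subject Classification:* 47H09, 47J25, 53C23, 46C15.

*Keywords:* CAT(0) space, proximal point algorithm, demicontractive mapping, modulus of convexity, symmetric orthogonality.

## 1. Introduction

Let $(X,d)$ be a uniquely geodesic space and let $g:X\to(-\infty,+\infty]$ be proper, convex and lower semi-continuous. The proximal point algorithm looks for a minimizer of $g$ by iterating the resolvent

$$J^g_\lambda(x)=\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1{2\lambda}d^2(y,x)\Big].$$

It goes back to Martinet and Rockafellar in Hilbert spaces, and Bačák [2] extended it to Hadamard spaces.

In 2020, Tang, Zhu, Chang, Liu and Li [13] combined finitely many resolvents with finitely many demicontractive mappings. With one function, two mappings and constant controls, their algorithm is the case $\delta'=\delta$ of

$$\begin{cases}u_n=J_\lambda^g(x_n),\\ y_n=(1-\beta)u_n\oplus\beta Gu_n,\\ x_{n+1}=(1-\alpha)u_n\oplus\alpha Ky_n,\end{cases}\tag{1.1}$$

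where $\alpha,\beta\in(0,1)$, $Gx=\delta x\oplus(1-\delta)Tx$ and $Kx=\delta'x\oplus(1-\delta')Sx$. Suppose that $X$ is a Hadamard space, that $T$ and $S$ are demiclosed and $k$-demicontractive with $k\le\delta=\delta'<1$, and that

$$\Gamma=\operatorname{argmin}g\cap Fix(T)\cap Fix(S)\ne\emptyset.$$

Then $\{x_n\}$ is $\Delta$-convergent to a point of $\Gamma$, and it converges strongly if one of the mappings is demicompact [13, Theorems 3.1 and 4.1].

Both the scheme and the hypotheses on the mappings make sense in any uniquely geodesic space. The purpose of this paper is to decide whether the class of spaces can be enlarged. We prove that, for $\delta=k$ and any single $k\in[1/3,1)$, no further complete space can be added, provided that $g$ may take the value $+\infty$. Theorem 4.2 also covers all $k\in(0,1)$ under either of two additional assumptions.

The difficulty is that convergence for one value of $k$ gives sharp information only about isosceles triangles. In normed spaces this suffices. By theorems of Day [4] and Nordlander [10], the Hilbert modulus of convexity is the largest possible and characterizes inner product spaces; see [1] for variants. Those proofs depend on the linear structure.

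The metric characterizations of CAT(0) spaces known to us assume inequalities for general configurations, or start from a curvature condition. Berg and Nikolaev [3] use the quadrilateral inequality for all quadruples. Foertsch, Lytchak and Schroeder [5] use the Ptolemy inequality together with Busemann convexity. Su, Sun and Wang [12] detect curvature bounds of Alexandrov spaces by a Pythagorean comparison, and Kristály and Repovš [8] use projections on Finsler manifolds. The closest result is due to Kell [6, Theorem 19]: a complete, uniformly convex, Busemann convex space $X$ is CAT(0) if orthogonality is symmetric in $X\times\mathbb R$.

Our Theorem 3.1 requires symmetric orthogonality in $X$ alone, and a comparison at one point of the base of each isosceles triangle. It assumes no curvature bound, Busemann convexity, completeness, local compactness or extension of geodesics. To our knowledge it is new.

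## 2. Preliminaries

Throughout, $X$ is uniquely geodesic and geodesics have unit speed. We write $[x,y]$ for the segment from $x$ to $y$, and $(1-t)x\oplus ty$ for its point at distance $t\,d(x,y)$ from $x$. Given $p\in X$ and a geodesic $\gamma:[0,L]\to X$, we put

$$\rho(t)=d(p,\gamma(t)),\qquad f(t)=\rho(t)^2.$$

The space $X$ is CAT(0) if and only if $f(t)-t^2$ is convex for all $p$ and $\gamma$ (see [13, Lemma 2.1]). A Hadamard space is a complete CAT(0) space.

A bounded sequence is $\Delta$-convergent to $x$ if, for each of its subsequences $\{z_n\}$, the point $x$ is the only minimizer of $\limsup_n d(\cdot,z_n)$. A mapping $T:X\to X$ is called

1. *$k$-demicontractive*, where $0\le k<1$, if $Fix(T)\neq\emptyset$ and $d^2(Tx,p)\le d^2(x,p)+kd^2(x,Tx)$ for all $x\in X$ and $p\in Fix(T)$;
2. *quasinonexpansive* if it is $0$-demicontractive;
3. *demiclosed* if $d(z_n,Tz_n)\to0$ and $\Delta\text{-}\lim z_n=z$ imply $Tz=z$;
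4. *demicompact* if every bounded sequence with $d(z_n,Tz_n)\to0$ has a convergent subsequence.

**Definition 2.1.** Let $0<\theta\le1/4$ and $\psi(t)=\max\{\theta,t(1-t)\}$. We consider three properties of $X$.

**(I$_\theta$)** Whenever $d(p,x)=d(p,y)=r$, there is $t\in[0,1]$ with
$$d^2(p,(1-t)x\oplus ty)\le r^2-\psi(t)d^2(x,y).$$

**(SO)** If $x$ is a nearest point of $[x,y]$ to $p$, then $x$ is a nearest point of $[x,p]$ to $y$.

**(R)** For all $p\in X$ and $s\in[0,1]$, the radial contraction $H_sx=(1-s)p\oplus sx$ is nonexpansive.

Property (I$_\theta$) becomes weaker as $\theta$ decreases. Property (SO) is the *symmetric orthogonality* of [6]. CAT(0) spaces have all three properties. Property (R) also holds in strictly convex normed spaces, in Busemann convex spaces, and in CAT(1) spaces of diameter at most $\pi/2$.

**Lemma 2.2.** (Kirchheim [7, Theorem 2]) *Let $\sigma$ be a Lipschitz mapping from an open subset of $\mathbb R^2$ into a metric space. For almost every $z$ there is a seminorm $\nu$ such that*
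$$d(\sigma(v),\sigma(v'))=\nu(v-v')+o(|v-z|+|v'-z|)\qquad(v,v'\to z).$$

**Lemma 2.3.** *Let $X$ have property* (I$_\theta$).

(i) *For all $p,x,y\in X$ there is $t\in[0,1]$ with*
$$d^2(p,(1-t)x\oplus ty)\le\max\{d^2(p,x),d^2(p,y)\}-\psi(t)d^2(x,y).$$

(ii) *For all $p$ and $\gamma$, we have $f(t)<\max\{f(a),f(b)\}$ when $a<t<b$. Thus $f$ has a unique minimizer and is strictly monotone on each side of it.*

(iii) *Let $L=d(x,y)$, $w=(1-t)x\oplus ty$ and $\varepsilon\ge0$. If $d(x,z)\le tL+\varepsilon$ and $d(y,z)\le(1-t)L+\varepsilon$, then $\theta d^2(w,z)\le4\varepsilon(L+\varepsilon)$.*

*Proof.* (i) We may assume that $d(p,x)\le d(p,y)=R$. By continuity there is $p'\in[p,y]$ with $d(p',x)=d(p',y)=r$. Choose $t$ by (I$_\theta$) for $p'$, and put $A=\psi(t)d^2(x,y)$. Since $r-\sqrt{r^2-A}$ is nonincreasing in $r$,
$$d(p,(1-t)x\oplus ty)\le R-r+\sqrt{r^2-A}\le\sqrt{R^2-A}.$$

(ii) By (I$_\theta$), between two points where $f$ has the same value there is a point where it is smaller. Put $\mu=\max\{f(a),f(b)\}$. A component of $\{f>\mu\}\cap[a,b]$ would contradict this observation. So $f\le\mu$ on $[a,b]$, for all $a<b$. If $f(t)=\mu$ with $a<t<b$, the same observation gives points of $[a,t)$ and of $(t,b]$ where $f<\mu$. This contradicts the inequality just proved.

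(iii) By (i) there is $v\in[w,z]$ with $d^2(x,v)\le(tL+\varepsilon)^2-\theta d^2(w,z)$. By (ii), $d(y,v)\le(1-t)L+\varepsilon$. Hence $d(x,v)\ge\max\{tL-\varepsilon,0\}$, and the estimate follows. □

We call a pseudometric $e$ on a set $E$ a *limit metric* of $X$ if it is the pointwise limit of $d(\phi_n(\cdot),\phi_n(\cdot))/\varepsilon_n$, where $\varepsilon_n>0$ and $\phi_n:E\to X$. It is enough that each $\phi_n(v)$ be defined for large $n$.

**Lemma 2.4.** *Let $X$ have property* (I$_\theta$) *and let $e$ be a limit metric on $E$. Let $q\in E$, and let $c:[0,1]\to E$ satisfy $e(c(s),c(t))=L|s-t|$. Then for some $t\in[0,1]$,*
$$e^2(q,c(t))\le\max\{e^2(q,c(0)),e^2(q,c(1))\}-\psi(t)L^2.$$

*Proof.* Apply Lemma 2.3(i) to $\phi_n(q),\phi_n(c(0)),\phi_n(c(1))$. This gives parameters $t_n$ and corresponding points $w_n$. Pass to a subsequence with $t_n\to t$. Lemma 2.3(iii) shows that $d(w_n,\phi_n(c(t)))/\varepsilon_n\to0$, so the inequality passes to the limit. □

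The next lemma is the classical ellipse argument (see [1, 4]).

**Lemma 2.5.** *Let $X$ have property* (I$_\theta$)*. If a seminorm $\nu$ on $\mathbb R^2$ defines a limit metric of $X$, then $\nu^2$ is a quadratic form.*

*Proof.* A degenerate seminorm on $\mathbb R^2$ is the absolute value of a linear form, so assume that $\nu$ is a norm. Let $|\cdot|$ be the norm of the centred ellipse of least area containing the unit ball of $\nu$. Then $|\cdot|\le\nu$, and the two unit circles meet in at least two pairs of opposite points.

If the circles differ, there are linearly independent common points $x,y$ with no common point on the shorter open arc between them. Lemma 2.4, with $q=0$, gives $z=(1-t)x+ty$ such that
$$\nu(z)^2\le1-\psi(t)\nu(x-y)^2\le1-t(1-t)|x-y|^2=|z|^2.$$
The first inequality forces $0<t<1$. So $z/|z|$ is a common point on that arc, a contradiction. □

## 3. Main results

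**Theorem 3.1.** *For a uniquely geodesic space $X$, the following are equivalent:*

(i) *$X$ is a CAT(0) space;*

(ii) *$X$ has properties* (SO) *and* (I$_{3/16}$)*;*

(iii) *$X$ has properties* (R) *and* (I$_\theta$) *for some $\theta\in(0,1/4]$.*

Three ideas in the proof come from elsewhere. The midpoint argument in step (I) follows the proof of [6, Theorem 18]. Excluding non-Euclidean metric differentials is the idea behind property (ET) of Lytchak and Wenger [9]. The identity in step (IV) is the commutativity condition of Ohta and Pálfia [11].

*Proof.* We have noted that (i) implies (ii) and (iii). Assume (ii) or (iii). For $c\in[0,1]$, consider the statement

**(M$_c$)** For all geodesics $A,B:[0,R]\to X$ with $A(0)=B(0)$, the function $r^{-c}d(A(r),B(r))$ is nondecreasing on $(0,R]$.

**(I) We first prove (M$_0$).**

This is immediate from (R), so assume (SO). Put $p=A(0)$ and $D(r)=d(A(r),B(r))$. Since $D$ is continuous, it suffices to show that for each $r>0$ we have $D(r-h)\le D(r)$ for all small $h>0$. If $D(r)=0$, this follows from uniqueness of geodesics.

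Otherwise let $m$ be the midpoint of $x=A(r)$ and $y=B(r)$. By Lemma 2.3(ii), $d(p,m)<r$, so $x$ is not nearest to $p$ in $[x,m]$. By (SO), $x$ is not nearest to $m$ in $[x,p]$. Lemma 2.3(ii) now gives $d(m,A(r-h))<d(m,x)$ for small $h>0$. The same holds for $B$, and adding the two inequalities proves the claim.

**(II) Next we describe the cone from a point over a geodesic.**

Let $\gamma:[0,L]\to X$ be a geodesic not containing $p$. For $0<r\le\rho(t)$, let $\sigma(t,r)$ be the point of $[p,\gamma(t)]$ at distance $r$ from $p$. At the radius $\min\{\rho(t),\rho(t')\}$, the points of the two radial segments are at most $2|t-t'|$ apart. Hence (M$_0$) gives

$$d(\sigma(t,r),\sigma(t',r'))\le2|t-t'|+|r-r'|.\tag{3.1}$$

For $0<t<L$ and $0<r<\rho(t)$, define
$$W(t,r)=\limsup_{t'\to t}\frac{d(\sigma(t',r),\sigma(t,r))}{|t'-t|}.$$
This Borel function is at most $2$, and it is nondecreasing in $r$ by (M$_0$). Extend it to the boundary by
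$$W(t,\rho(t))=W_*(t):=\lim_{r\uparrow\rho(t)}W(t,r).$$

Call an interior point $(t,r)$ *regular* if the conclusion of Lemma 2.2 holds there. The corresponding seminorm $\nu$ defines a limit metric, so $\nu^2$ is quadratic by Lemma 2.5. Since $d(p,\sigma(t,r))=r$, we have $\nu(\xi,\eta)\ge|\eta|$. Also $\nu(0,1)=1$. Thus $\nu^2-\eta^2$ is a nonnegative quadratic form vanishing at $(0,1)$, and so

$$\nu(\xi,\eta)^2=W(t,r)^2\xi^2+\eta^2.\tag{3.2}$$

Let $r(\cdot)$ be Lipschitz on $[a,b]\subset[0,L]$, with $0<r(t)\le\rho(t)$. Then

$$d\big(\sigma(a,r(a)),\sigma(b,r(b))\big)\le\int_a^b\sqrt{W(t,r(t))^2+r'(t)^2}\,dt.\tag{3.3}$$

Indeed, by Fubini's theorem, for almost every small $\varepsilon>0$ the point $(t,r(t)-\varepsilon)$ is regular for almost every $t$. By (3.2) and the monotonicity of $W$, the metric speed of the Lipschitz curve $\sigma(t,r(t)-\varepsilon)$ is then at most the integrand almost everywhere. Integrate and let $\varepsilon\to0$.

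**(III) Next we prove that**

$$W_*(t)^2+\rho'(t)^2\le1\quad\text{for almost every }t.\tag{3.4}$$

This does not follow from (3.2) alone, because $\gamma$ is the image of a null set.

Almost every $t_0\in(0,L)$ has the following properties: $\rho'(t_0)$ exists, $t_0$ is a Lebesgue point of $W_*$, and $(t_0,r)$ is regular for almost every $r\in(0,\rho(t_0))$. Fix such a point and put $w=W_*(t_0)$, $a=\rho'(t_0)$.

Under (R), the curve $\sigma(t,s\rho(t))=H_s\gamma(t)$ is $1$-Lipschitz. So (3.2) gives $W(t_0,s\rho(t_0))^2+s^2a^2\le1$ for almost every $s\in(0,1)$. Letting $s\to1$ proves (3.4).

Now assume (I$_{3/16}$). Since $|a|\le1$, we may suppose that $w>0$. After reversing $\gamma$ if necessary, $a\ge0$. On the half-plane $\Pi=\{(\xi,\eta):\eta<a\xi/w\}$, put
$$\phi_\varepsilon(\xi,\eta)=\sigma\big(t_0+\varepsilon\xi/w,\ \rho(t_0)+\varepsilon\eta\big).$$
On each compact subset of $\Pi$ this is defined for small $\varepsilon>0$. By (3.1), along some sequence $\varepsilon\to0$ the functions $d(\phi_\varepsilon(\cdot),\phi_\varepsilon(\cdot))/\varepsilon$ converge to a limit metric $e$ on $\Pi$. We claim that

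$$|\eta-\eta'|\le e\big((\xi,\eta),(\xi',\eta')\big)\le\sqrt{(\xi-\xi')^2+(\eta-\eta')^2},\tag{3.5}$$

$$e\big((\xi,\eta),(\xi',\eta)\big)=|\xi-\xi'|.\tag{3.6}$$

The lower bound in (3.5) comes from comparing distances to $p$. The upper bound is clear if $\xi=\xi'$. Otherwise, apply (3.3) to an affine function $r(\cdot)$, and use $W\le W_*$ and the Lebesgue point property.

For (3.6), take a regular point $(t_0,r_0)$. For small $\varepsilon$ we have $r_0<\rho(t_0)+\varepsilon\eta$. So (M$_0$) and Lemma 2.2 give
$$\begin{aligned}d(\phi_\varepsilon(\xi,\eta),\phi_\varepsilon(\xi',\eta))&\ge d\big(\sigma(t_0+\varepsilon\xi/w,r_0),\sigma(t_0+\varepsilon\xi'/w,r_0)\big)\\&=\varepsilon\,\frac{W(t_0,r_0)}{w}\,|\xi-\xi'|+o(\varepsilon).\end{aligned}$$
Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $r_0\uparrow\rho(t_0)$. Together with (3.5), this proves (3.6).

Fix $b>0$. The points $q=(0,-b)$ and $z_\xi=(\xi,-a-b)$, $|\xi|\le w$, lie in $\Pi$. Put
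$$F(\xi)=e^2(q,z_\xi)-a^2.$$
By (3.5), $0\le F(\xi)\le\xi^2$. By (3.6) and Lemma 2.4, every interval $[\xi_1,\xi_2]\subset[-w,w]$ contains a point $\tau$ with

$$F(\tau)\le\max\{F(\xi_1),F(\xi_2)\}-\max\Big\{(\tau-\xi_1)(\xi_2-\tau),\ \tfrac3{16}(\xi_2-\xi_1)^2\Big\}.\tag{3.7}$$

Taking one endpoint to be $0$ gives $F(\xi)\ge\frac3{16}\xi^2$. Hence
$$\Lambda:=\sup_{0<|\xi|\le w}\frac{|\xi|}{\sqrt{F(\xi)}}\in[1,\infty).$$

Suppose that $\Lambda>1$. Choose $\xi_n$ with $|\xi_n|/s_n\to\Lambda$, where $s_n=\sqrt{F(\xi_n)}\le|\xi_n|$. The stated properties of $F$ are invariant under reflection, so we may assume that $\xi_n>0$. At both ends of $[-s_n,\xi_n]$ we have $F\le s_n^2$. Let $\tau_n$ be given by (3.7) for this interval, and note that $F(\tau_n)\ge\tau_n^2/\Lambda^2$. Divide by $s_n^2$ and pass to a subsequence with $\tau_n/s_n\to\tau\in[-1,\Lambda]$. We obtain

$$1-\frac{\tau^2}{\Lambda^2}\ge(\tau+1)(\Lambda-\tau),\qquad 1-\frac{\tau^2}{\Lambda^2}\ge\frac3{16}(1+\Lambda)^2.$$

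The second inequality shows that $\tau<\Lambda$. Dividing the first by $\Lambda-\tau$ gives $\Lambda+\tau\ge\Lambda^2(\tau+1)$, that is, $\tau\le-\Lambda/(1+\Lambda)$. With $\zeta=(1+\Lambda)^{-2}<1/4$, the second inequality now yields
$$\frac3{16}\le\zeta(1-\zeta)<\frac3{16},$$
a contradiction.

Thus $\Lambda=1$, so $F(\xi)=\xi^2$ and $e(q,z_{-w})=\sqrt{a^2+w^2}$. On the other hand, $\phi_\varepsilon(q)$ is at distance $\varepsilon b$ from $\gamma(t_0)$, and $\phi_\varepsilon(z_{-w})$ is at distance $\varepsilon b+o(\varepsilon)$ from $\gamma(t_0-\varepsilon)$. Therefore $\sqrt{a^2+w^2}\le1+2b$. Letting $b\to0$ proves (3.4).

**(IV) Next we prove a first variation formula.**

Let $p\ne x$ and $y\ne x$. Let $A$ and $B$ be the geodesics from $x$ to $p$ and from $x$ to $y$. We claim that the following limits exist and are equal:

$$\lim_{h\downarrow0}\frac{d(A(h),y)-d(x,y)}h=\lim_{\ell\downarrow0}\frac{d(B(\ell),p)-d(x,p)}\ell.\tag{3.8}$$

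Take $0<h,\ell<d(p,x)/2$ with $\ell\le d(x,y)$. Apply (3.3) and (3.4) to $\gamma=B|_{[0,\ell]}$ and $r(t)=\rho(t)-h(1-t/\ell)$. Since $\sqrt{1+z}\le1+z/2$,
$$d(A(h),B(\ell))\le\int_0^\ell\sqrt{1+\frac{2h}{\ell}\rho'(t)+\frac{h^2}{\ell^2}}\,dt\le\ell+h\,\frac{\rho(\ell)-\rho(0)}\ell+\frac{h^2}{2\ell}.$$
Also $d(A(h),y)-d(x,y)\le d(A(h),B(\ell))-\ell$. So the upper limit of the left quotient in (3.8) is at most the lower limit of the right quotient. Exchanging $p$ and $y$ proves the claim.

**(V) Next we prove that (M$_c$) implies the convexity of $f(t)-ct^2$ for all $p$ and $\gamma$.**

If $p=\gamma(t_0)$, then $f(t)=(t-t_0)^2$ and there is nothing to prove. Otherwise (M$_c$) gives $W(t,s\rho(t))\le s^cW_*(t)$ for $0<s<1$. Since $c\le1$, (3.3) and (3.4) give

$$d(H_s\gamma(a),H_s\gamma(b))\le\int_a^b\sqrt{s^{2c}(1-\rho'^2)+s^2\rho'^2}\,dt\le s^c(b-a).\tag{3.9}$$

For $t>0$, apply (3.8) with $x=\gamma(t)$, $y=\gamma(0)$ and $h=(1-s)\rho(t)$. It shows that the left derivative $f'_-(t)$ exists and that
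$$d(H_s\gamma(t),\gamma(0))=t-\tfrac12(1-s)f'_-(t)+o(1-s)\qquad(s\uparrow1).$$
For $0<a<b\le L$, subtract this expansion at $t=a$ from the one at $t=b$. By the triangle inequality and (3.9), the difference is at most $s^c(b-a)$. Letting $s\uparrow1$ gives
$$f'_-(b)-f'_-(a)\ge2c(b-a).$$
As $f$ is Lipschitz, $f(t)-ct^2$ is convex.

**(VI) Finally we prove that (M$_c$) implies (M$_{(1+c)/2}$).**

Let $A,B$ be geodesics starting at $p$, and put $D(r)=d(A(r),B(r))$. Fix $r$ with $L=D(r)>0$, and let $\gamma$ join $A(r)$ to $B(r)$. By (V), the function
$$\Phi(u)=f(u)-r^2+cu(L-u)$$
is convex on $[0,L]$, and it vanishes at both ends. Property (I$_\theta$) gives $t\in(0,1)$ with $\Phi(tL)\le-(1-c)t(1-t)L^2$. By convexity,
$$\Phi'_+(0)\le-(1-c)(1-t)L,\qquad\Phi'_-(L)\ge(1-c)tL.$$
Therefore $f'_-(L)-f'_+(0)\ge(1+c)L$.

Let $m=\gamma(L/2)$. Using (3.8) at both ends of $\gamma$, we get
$$\begin{aligned}D(r-h)&\le d(A(r-h),m)+d(m,B(r-h))\\&=L-\frac h{2r}\big(f'_-(L)-f'_+(0)\big)+o(h)\\&\le L-\frac{(1+c)Lh}{2r}+o(h).\end{aligned}$$
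Hence the nondecreasing Lipschitz function $D$ satisfies $D'(r)\ge\frac{1+c}{2r}D(r)$ almost everywhere. This gives (M$_{(1+c)/2}$).

Starting from (I), we obtain (M$_c$) for $c=1-2^{-n}$ and every $n$. By (V) and a passage to the limit, $f(t)-t^2$ is convex for all $p$ and $\gamma$. So $X$ is CAT(0). □

**Corollary 3.2.** *A uniquely geodesic space with property* (SO) *or* (R) *is CAT(0) if and only if*
$$d^2\big(p,\tfrac12x\oplus\tfrac12y\big)\le r^2-\tfrac14d^2(x,y)\quad\text{whenever }d(p,x)=d(p,y)=r.$$

*Proof.* The inequality holds in CAT(0) spaces, and it implies (I$_{1/4}$). □

## 4. Failure of the algorithm outside CAT(0) spaces

We first show that finitely many strictly demicontractive values extend to a Lipschitz demicontractive mapping.

**Lemma 4.1.** *Let $k\in[0,1)$ and $p\in X$. Let $v_1,\dots,v_N$ be distinct points, and let $w_1,\dots,w_N$ satisfy*

$$d^2(w_i,p)<d^2(v_i,p)+kd^2(v_i,w_i).\tag{4.1}$$

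*Then $v_i\ne p$, and there is a Lipschitz, demiclosed, demicompact, $k$-demicontractive mapping $T:X\to X$ with $Fix(T)=\{p\}$ and $Tv_i=w_i$ for all $i$.*

*Proof.* Since $k<1$, (4.1) excludes $v_i=p$. We claim that (4.1) remains true when $w_i$ is replaced by any $w\in[p,w_i]$. Put $r=d(v_i,p)$, $R=d(w_i,p)$, $L=d(v_i,w_i)$ and $s=d(w,p)$. The claim is clear if $s<r$.

If $r\le s\le R$, then (4.1) gives $k>0$ and $R<r+L$. Thus $d(v_i,w)\ge L-R+s>0$. The convex function $s^2-r^2-k(L-R+s)^2$ is negative at $s=r$ and at $s=R$, hence also between them. This proves the claim.

By compactness of the segments, there is $\varepsilon>0$ such that the closed balls of radius $2\varepsilon$ about the points $v_i$ are disjoint and
$$d^2(w,p)<d^2(z,p)+kd^2(z,w)\quad\text{if }w\in[p,w_i]\text{ and }d(z,v_i)\le2\varepsilon.$$
In particular, the $i$-th ball misses $[p,w_i]$. Define
$$Tz=\frac{d(z,v_i)}\varepsilon\,p\oplus\Big(1-\frac{d(z,v_i)}\varepsilon\Big)w_i\quad\text{if }d(z,v_i)\le\varepsilon,$$
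and $Tz=p$ elsewhere. Then $T$ is Lipschitz and $k$-demicontractive, with $Fix(T)=\{p\}$. Moreover $d(z,Tz)\ge\min\{\varepsilon,d(z,p)\}$. So $d(z_n,Tz_n)\to0$ implies $z_n\to p$, and $T$ is demiclosed and demicompact. □

**Theorem 4.2.** *Let $X$ be a uniquely geodesic space that is not CAT(0). Let $k\in(0,1)$, $\delta=k$, $\delta'\in[0,1)$ and $\lambda>0$. Assume at least one of the following:*

(a) *$k\ge1/3$;*

(b) *$X$ has property* (R)*;*

(c) *$\delta'=0$.*

*Then there are a function $g$, mappings $T,S:X\to X$, constants $\alpha,\beta\in(0,1)$ and points $p,x_0\in X$ such that:*

1. *$g$ is zero or the indicator function of a segment, and its resolvent is single-valued. In case* (b)*, $g=0$.*
2. *$T$ is $k$-demicontractive and $S$ is quasinonexpansive. Both are Lipschitz and demiclosed, and at least one is demicompact.*
3. *$\Gamma=\{p\}$, but the sequence* (1.1) *satisfies $x_{n+2}=x_n\ne p$ for all $n$.*

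*In particular, $\{x_n\}$ is not $\Delta$-convergent to a point of $\Gamma$.*

*Proof.* Put $\theta=k/(1+k)^2$. We distinguish three cases.

**(I) Property (I$_\theta$) fails.**

There are $p$ and a geodesic $\gamma:[0,L]\to X$, $L>0$, with $f(0)=f(L)=r^2$ and $f(tL)>r^2-\psi(t)L^2$ for all $t\in[0,1]$. For $\tau_0=k/(1+k)$ we have
$$\psi(\tau_0)=\psi(1-\tau_0)=\theta=k(1-\tau_0)^2.$$
By continuity there is $\tau\in(\tau_0,1/2)$ with
$$r^2<\min\{f(\tau L),f((1-\tau)L)\}+k(1-\tau)^2L^2.$$
Put $x=\gamma(\tau L)$ and $x'=\gamma((1-\tau)L)$. Lemma 4.1 gives $T$ with $Tx=\gamma(L)$ and $Tx'=\gamma(0)$.

Let $g=0$ and let $S$ be the identity. Since $0<(1-2\tau)/(1-\tau)<1-k$, we can choose $\alpha,\beta\in(0,1)$ with
$$\alpha\beta(1-k)=\frac{1-2\tau}{1-\tau}.$$
One step of (1.1) moves $x_n$ this fraction of the way to $Tx_n$. It therefore sends $x$ to $x'$ and $x'$ to $x$. Take $x_0=x$.

Under (b), Theorem 3.1 shows that this case always occurs.

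**(II) Property (I$_\theta$) holds and (SO) fails.**

There are points $u,p,q$ such that $u$ is nearest to $q$ in $[u,p]$, while some $w\in[u,q]$ has $d(w,p)<d(u,p)$. Let $g$ be the indicator function of $[u,p]$. Its resolvent is the nearest point projection, which is single-valued by Lemma 2.3(ii). By the triangle inequality, it maps all of $[u,q]$ to $u$.

Let $T$ be the identity. Lemma 4.1, with constant $0$, gives $S$ with $Su=w$ and $Fix(S)=\{p\}$. Take any $\alpha,\beta\in(0,1)$ and
$$x_0=(1-\alpha)u\oplus\alpha Ku\in[u,q].$$
Then $u_0=y_0=u$, so $x_1=x_0$. Also $x_0\ne p$, because its projection is $u\ne p$.

Under (a) we have $\theta\ge3/16$. So Theorem 3.1 shows that (I) or (II) occurs.

**(III) Properties (I$_\theta$) and (SO) both hold.**

Only assumption (c) remains, so $K=S$. We claim that there are $p,x,y\in X$ and $t\in(0,1-k)$ such that, with $x'=(1-t)x\oplus ty$,

$$d^2(y,p)<d^2(x,p)+kd^2(x,y),\qquad d(x,p)<d(x',p).\tag{4.2}$$

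Suppose not. Then the first inequality in (4.2) forces $d(x',p)\le d(x,p)$ for all $t\in(0,1-k)$. By Lemma 2.3(ii), it even forces $d(x',p)<d(x,p)$ for these $t$.

Fix $k'\in(k,1)$. Consider any $p$ and $\gamma:[0,L]\to X$ with $L>0$ and $f(0)=f(L)=r^2$. Put $\ell=L/(1+k')$. Since $f\le r^2$, the intermediate value theorem gives $[a,b]\subset[0,L]$ with
$$b-a=(1-k')\ell,\qquad f(a)=f(b).$$
As $a+(L-b)=2k'\ell$, after reversing $\gamma$ if necessary we have $a+\ell\le L$. Take $x=\gamma(a)$, $y=\gamma(a+\ell)$ and $t=1-k'$. Then $x'=\gamma(b)$ and $d(x',p)=d(x,p)$, so the first inequality in (4.2) must fail. Hence
$$f(a)=f(b)\le f(a+\ell)-k\ell^2\le r^2-\frac{kL^2}{(1+k')^2}.$$
Repeating the argument on $[a,b]$, and so on, gives
$$\min f\le r^2-\frac{kL^2}{(1+k')^2}\sum_{j=0}^\infty\Big(\frac{1-k'}{1+k'}\Big)^{2j}=r^2-\frac{k}{4k'}L^2.$$
Letting $k'\downarrow k$ yields (I$_{1/4}$). By Theorem 3.1, $X$ is CAT(0), a contradiction. This proves the claim.

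By (4.2) and Lemma 4.1, there are a $k$-demicontractive $T$ with $Tx=y$ and a quasinonexpansive $S$ with $Sx'=x$, both with fixed point set $\{p\}$. Take $g=0$, $\beta=t/(1-k)$, $\alpha=1/2$ and $x_0=x$. Then $y_0=x'$ and $Ky_0=x$, so $x_1=x_0\ne p$. □

**Corollary 4.3.** *Let $X$ be complete and uniquely geodesic. Fix $k\in[1/3,1)$, or any $k\in(0,1)$ if $X$ has property* (R)*, and put $\delta=\delta'=k$. The following are equivalent:*

(i) *$X$ is a Hadamard space.*

(ii) *Every sequence* (1.1) *is $\Delta$-convergent to a point of $\Gamma$, whenever $g:X\to(-\infty,+\infty]$ is proper, convex and lower semi-continuous with a well-defined resolvent, $T$ and $S$ are demiclosed and $k$-demicontractive, and $\Gamma\ne\emptyset$.*

*Proof.* The implication (i)⇒(ii) is [13, Theorem 3.1]. That theorem is stated for real-valued $g$. Its proof uses $g$ only through [13, Lemma 2.5], which allows the value $+\infty$. The converse follows from Theorem 4.2, since quasinonexpansive mappings are $k$-demicontractive. □

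**Remark 4.4.** The examples in Theorem 4.2 contain a demicompact mapping, so they also rule out the corresponding extension of the strong convergence theorem [13, Theorem 4.1].

The choice $\delta=k$, which [13] permits, matters. Suppose that $f(t)-ct^2$ is convex for all $p$ and $\gamma$, for some $c\in(k,1)$, as it is on a sufficiently small spherical cap. Then for $p\in Fix(T)$,
$$d^2(Gx,p)\le d^2(x,p)+(1-\delta)(k-c\delta)d^2(x,Tx).$$
So the stronger relaxation $\delta\ge k/c$ makes $G$ quasinonexpansive again.

We leave two questions open. The first is whether Corollary 4.3 holds for $k<1/3$ without (R). The second is whether Corollary 3.2 holds with neither (SO) nor (R).

## References

[1] D. Amir, *Characterizations of Inner Product Spaces*, Birkhäuser, Basel, 1986.

[2] M. Bačák, *The proximal point algorithm in metric spaces*, Israel J. Math., **194** (2013), 689–701.

[3] I.D. Berg and I.G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces*, Geom. Dedicata, **133** (2008), 195–218.

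[4] M.M. Day, *Some characterizations of inner-product spaces*, Trans. Amer. Math. Soc., **62** (1947), 320–337.

[5] T. Foertsch, A. Lytchak and V. Schroeder, *Nonpositive curvature and the Ptolemy inequality*, Int. Math. Res. Not., **2007** (2007), rnm100.

[6] M. Kell, *Symmetric orthogonality and non-expansive projections in metric spaces*, arXiv:1604.01993.

[7] B. Kirchheim, *Rectifiable metric spaces: local structure and regularity of the Hausdorff measure*, Proc. Amer. Math. Soc., **121** (1994), 113–123.

[8] A. Kristály and D. Repovš, *Metric projections versus non-positive curvature*, arXiv:1602.04178.

[9] A. Lytchak and S. Wenger, *Area minimizing discs in metric spaces*, Arch. Ration. Mech. Anal., **223** (2017), 1123–1182.

[10] G. Nordlander, *The modulus of convexity in normed linear spaces*, Ark. Mat., **4** (1960), 15–17.

[11] S. Ohta and M. Pálfia, *Gradient flows and a Trotter–Kato formula of semi-convex functions on CAT(1)-spaces*, Amer. J. Math., **139** (2017), 937–965.

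[12] X. Su, H. Sun and Y. Wang, *Pythagorean Theorem & curvature with lower or upper bound*, arXiv:1911.01019.

[13] J. Tang, J. Zhu, S.S. Chang, M. Liu and X. Li, *A new modified proximal point algorithm for a finite family of minimization problem and fixed point for a finite family of demicontractive mappings in Hadamard spaces*, Nonlinear Funct. Anal. Appl., **25**(3) (2020), 563–577.
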